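# Annotator Drift Can Make Rank-Based Evaluation Exponentially Expensive

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic evaluation moves competing models through one queue of test items and lets the current leaders move faster. We determine how far this design can be improved when annotators grow stricter over time. We assume additive scores with unit Gaussian noise, unknown and arbitrary item effects, and a monotone drift of total size $V\le1$. Fix a rank-based sampler whose largest and smallest sampling probabilities have ratio $\kappa>1$. With the best possible analysis of its data, resolving quality gaps $\Delta\le V$ with small error probability $\delta$ takes

$$\Theta\big(\kappa^{V/(2\Delta)}\,\Delta^{-2}\log(1/\delta)\big)$$

evaluations, where the constants depend on the sampler. For inverse-rank sampling, $\kappa$ is the number of models. A lower bound of the same form holds as $\delta\to0$ for every budget-independent queue policy whose shares converge to positive limits that favor the better model. For three or more models, we also find the exact order of the budget when shares may fluctuate around fixed targets. Letting models skip items removes the exponential factor.

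## 1 Introduction

A human evaluation campaign has to separate model quality from the difficulty of the items and the severity of the annotators. Judging all models on the same item at about the same time controls for both. Zouhar et al. (2026) propose a cheaper protocol, which they report was adopted at WMT 2026. It draws a model with probability inverse to its current rank and scores it on the first item that it has not yet received. A least squares fit corrects for item difficulty, so the queue can be sorted with difficult items first.

The authors name annotator drift as a remaining risk and suggest that consistent samplers are less exposed to it. One might expect a drift term in the fit to remove the risk. We show that no estimator can do so without an exponentially larger budget.

The cause is the queue. A model with a share $p$ of the budget reaches item $x$ near step $t=x/p$, so

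$$\log x-\log t-\log p\approx0. \tag{1}$$

Items that get easier, annotators who get stricter, and lower quality for the favored models can therefore cancel in every score at once.

Write $\ell=\log(1/\delta)$. In the Gaussian model of Section 3, with a fixed number of models, we:

- prove that drift multiplies the budget of rank-based sampling by $\Theta(\kappa^{V/(2\Delta)})$ in the worst case over item effects (Theorem 1),
- construct instances on which inverse-rank sampling reports the exactly reversed ranking with constant probability, even after exponentially many evaluations (Theorem 2),
- give lower bounds for general policies with converging shares (Theorem 3) and a weaker one for randomly ordered items (Theorem 4),
- construct a schedule that trades share fluctuations for budget at the optimal rate (Theorem 5), and show that skipping items restores the usual budget (Theorem 6).

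| Allocation | Optimal budget, in units of $\ell/\Delta^2$ |
|---|---|
| Rank-based sampling in a queue | $\Theta(\kappa^{V/(2\Delta)})$ |
| Best queue policy with shares within $1\pm\eta$ of fixed unequal targets, at least 3 models | $\Theta(\min\{\kappa^{V/(2\Delta)},\eta^{-2}\})$ |
| Rank-based sampling with skipping | $\Theta(1)$ |

Table 1: Worst-case budgets for $0<\Delta\le V\le1$ and small $\delta$.

## 2 Related Work

**Dynamic evaluation and drift.** Zouhar et al. (2026) prove that weighted sampling is consistent and that square-root weights minimize a weighted variance. Both results assume no drift, and ours do not contradict them. Chen et al. (2026) report rising standards in human evaluation and find that the shift is shared across models, which is the form of drift we assume. They correct it with frozen references, and Li (2026) monitors judges with anchor items. Such remedies re-evaluate fixed material, which the queue never does.

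**Bandits with time trends.** Abbasi-Yadkori et al. (2018) already sample with probability inverse to rank, and use importance weighting to withstand adversarial rewards. Shifts common to all arms are studied by Qin and Russo (2022), Srisawad et al. (2024) and Zierahn et al. (2026). In these settings, arms drawn at the same step face the same conditions, so randomization gives unbiased comparisons. In a queue they face different items. Our lower bound holds even though every selection probability is known and bounded away from zero. Seznec et al. (2020) show that mixing decay in time with decay in the number of pulls can force linear regret. Their trends are specific to each arm, while ours are common to all arms.

**Confounded trends.** Equation 1 is the age-period-cohort identity (Mason et al., 1973) in logarithmic coordinates. Fosse and Winship (2019) bound the unidentified trend in that problem with shape constraints. Our upper bounds use two other classical ideas: balancing the worst-case bias of a linear estimator against its variance (Donoho, 1994), and ordering an experiment to cancel a trend (Cox, 1951). We contribute the observation that an adaptive queue creates this identity, and matching bounds on its cost. We know of no earlier budget bounds for this setting.

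## 3 What Can a Queue Reveal?

### 3.1 Problem statement

There are $K\ge2$ models and an unlimited queue of items $x=1,2,\dots$. At step $t$, a *queue policy* $\pi$ selects a model $m_t$ using the history and its own randomness. Let $N_m(t)$ count the evaluations of $m$ in the first $t$ steps. The selected model receives item $x_t=N_{m_t}(t)$.

**Assumption 1: Additive scores.** The score at step $t$ is

$$r_t=q_{m_t}+d_{x_t}+c_t+\varepsilon_t, \tag{2}$$

with independent $\varepsilon_t\sim\mathcal N(0,1)$. The qualities $q$, item effects $d$ and drift $c$ are unknown and fixed in advance. Except in Section 3.4, $d$ is arbitrary. This is the additive model of Zouhar et al. with unconstrained item ordering and an added drift term.

**Assumption 2: Bounded monotone drift.** The sequence $c_t$ is nonincreasing, with total decrease at most $V$. We then call the instance $(q,d,c)$ *admissible*.

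*Weighted sampling* first evaluates each model on $C\ge1$ items in a fixed order. It then selects the model of current rank $j$ with probability $p_j$, where

$$p_1\ge\dots\ge p_K>0,\qquad \kappa=p_1/p_K>1.$$

Ranks come either from mean scores or from the *linear estimator*, which fits $\hat q_m+\hat d_x$ by least squares. The recommended choice $p_j\propto1/j$ has $\kappa=K$. So does the $\varepsilon$-greedy sampler of Zouhar et al. at its default $\varepsilon=1/2$.

### 3.2 Objective of policy $\pi$

After $B$ steps, a decision rule says for each pair of models which is better. It is *correct* if, on every admissible instance, with probability at least $1-\delta$ it is right on all pairs with $|q_a-q_b|\ge\Delta$. Let $B_\pi$ be the smallest budget at which a correct rule exists.

The rule may use all scores, time stamps and selection probabilities, as well as $\Delta$, $V$ and $\delta$. A lower bound on $B_\pi$ therefore covers every way of producing a final ranking.

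Throughout, $0<\Delta\le V\le1$. The symbol $A$ denotes a large constant that may change between occurrences, and $\delta_0\le1/e$ denotes a small positive constant. Both depend only on $p$ (hence on $K$) and $C$.

### 3.3 Problem Hardness

**Theorem 1** (Budget of weighted sampling, proof in Appendix A): For weighted sampling with either estimator and all $\delta\le\delta_0$,

$$\frac1A\,\kappa^{V/(2\Delta)}\frac{\ell}{\Delta^2}\;\le\;B_\pi\;\le\;A\,\kappa^{V/(2\Delta)}\frac{\ell}{\Delta^2}.$$

The lower bound holds even if $d$ is known to be nondecreasing (difficult items first) with total increase at most $V$.

For fixed $V$ and $\delta\le\delta_0$, the smallest resolvable gap as $B\to\infty$ is thus

$$(1+o(1))\,\frac{V\log\kappa}{2\log B}.$$

Without drift it has order $B^{-1/2}$. The damage also reaches the top of the ranking, which the sampler is meant to protect.

**Theorem 2** (Wrong rankings and wrong winners, proof in Appendix A): Consider weighted sampling with either estimator.

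1. Suppose $p_1>\dots>p_K$ and $A\Delta^{-2}\le B\le\kappa^{V/(2\Delta)}\Delta^{-2}$. There is an admissible instance, with distinct qualities of range $\Delta$, on which the sampler's ranking after $B$ steps is the reverse of the truth with probability at least $1/A$. With the linear estimator, this remains true after replacing the item effects by any other sequence.
2. Suppose $p_1>p_2$ and $\delta\le\delta_0$. Naming the best model with error probability at most $\delta$ requires $B\ge(p_1/p_2)^{V/(2\Delta)}\ell/(A\Delta^2)$, even if all qualities are known to be at least $\Delta$ apart.

A reversed ranking has weighted Kendall correlation $\tau_\omega=-1$ for all positive weights $\omega$.

A different sampling rule does not help if it also settles on unequal shares.

**Theorem 3** (Converging shares, proof in Appendix A): Let $\pi$ be any queue policy that does not depend on $B$ or $\delta$. Suppose that on some instance $(q,0,0)$, we have $N_m(t)/t\to p_m>0$ in probability for every $m$. If $q_a-q_b=\Delta$ and $\rho=p_a/p_b>1$, then

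$$\liminf_{\delta\to0}\frac{B_\pi}{\ell}\;\ge\;\frac{\log^2\rho}{2\sum_m\log^2p_m}\cdot\frac{\rho^{V/(2\Delta)}}{\Delta^2}.$$

The bound is exponential in $1/\Delta$ whenever such unequal shares depend only on ratios of gaps. An example is the target of optimal computing budget allocation for $K\ge3$ (Chen et al., 2000). It is not exponential for Boltzmann sampling at a fixed temperature, where $\rho\to1$ as $\Delta\to0$.

### 3.4 Random Item Ordering

Shuffling the queue makes a trend in $d$ unlikely, but a cost remains.

**Theorem 4** (Random item effects, proof in Appendix A): Let the $d_x$ be independent $\mathcal N(0,\sigma_d^2)$ with $\sigma_d>0$, and average error probabilities over them. For weighted sampling with the linear estimator and $\delta\le\delta_0$, every correct rule needs

$$B\ge\min\{\kappa^{V/(2\Delta)},\sigma_d^2\}\,\frac{\ell}{A\Delta^2}.$$

The purpose of a shared queue is to cancel $\sigma_d^2$ from comparisons. When $1\le\sigma_d^2\le\kappa^{V/(2\Delta)}$, this lower bound has the same order as the budget for evaluating every model on separate items.

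## 4 Algorithms

### 4.1 Algorithm: Harmonic test

This decision rule attains the upper bound in Theorem 1. Discard the warmup and set

$$\kappa'=\kappa(1+\Delta/V),\qquad n_0=\lceil A_0\ell/\Delta^2\rceil,\qquad F(j)=\log(1+j/n_0),$$

where $A_0$ is a large constant depending only on $p$.

For a pair $(a,b)$, call an item *$a$-first* if $a$ receives it before $b$ does. Orient the pair so that at least half of their common items are $a$-first, and number those items $j=1,\dots,n$ in queue order. With $r_{j,m}$ the score of $m$ on the $j$-th of them, compute

$$S=\sum_{j=1}^n\big(F(j)-F(j-1)\big)(r_{j,a}-r_{j,b}). \tag{3}$$

Declare $a$ better if $S>\frac V2\log\kappa'$, and $b$ otherwise. The weights decay like $1/(n_0+j)$, so the items on which $b$ still lags behind $a$ always have bounded total weight.

### 4.2 Algorithm: Weaving

Theorem 3 leaves open whether fluctuating shares can help. Fix target shares $p_1\ge\dots\ge p_K>0$ with $\kappa>1$, now attached to the models themselves. Call a queue policy *$\eta$-tight* if on every run

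$$|N_m(t)-p_mt|\le\eta p_mt+K\qquad\text{for all }m,t.$$

**Theorem 5** (Fluctuation against budget, proof in Appendix A): For $K\ge3$, $0\le\eta\le1/2$ and $\delta\le\delta_0$, the minimum of $B_\pi$ over all $\eta$-tight policies is within a factor $A$ of

$$\min\{\kappa^{V/(2\Delta)},\eta^{-2}\}\,\frac{\ell}{\Delta^2}.$$

The lower bound includes adaptive and randomized policies. The $\eta^{-2}$ term is attained by a deterministic schedule that does not depend on $\Delta$, $V$, $\delta$ or $B$. To compare two models, it makes a *third* model periodically speed up and slow down. That model's scores then separate the item trend from the drift.

### 4.3 Algorithm: Skipping

The simplest remedy is to stop models from lagging. After the warmup, do the following for each new item:

1. Draw $k\in\{1,\dots,K\}$ independently, with $P(k\ge j)=p_j/p_1$.
2. Evaluate the $k$ currently highest-ranked models on this item in consecutive steps.
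3. Never return to the item.

The expected effort on rank $j$ is still proportional to $p_j$. This is the principle of concurrent controls from clinical trials (see Bofill Roig et al., 2022), and its analysis is elementary.

**Theorem 6** (Skipping, proof in Appendix A): For $\delta\le\delta_0$, skipping admits a correct rule at budget $A\ell/\Delta^2$. This order is optimal even without drift.

## 5 Conclusion

In a queue with unequal speeds, two models come to be judged either on the same item at different times or at the same time on different items. Under Assumptions 1 and 2, this costs rank-based sampling a factor of order $\kappa^{V/(2\Delta)}$, and better post-processing cannot remove it. The same expected effort per rank costs only a constant factor once models may skip items.

**Recommendations:** Where drift is plausible, lower-ranked models should skip items instead of receiving them late. A leaderboard that has stopped changing should not be taken as evidence that drift is absent.

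## Limitations

Our bounds are worst-case statements for Gaussian scores, an unlimited queue, and drift that is common to all models and fixed in advance. The constants depend on $K$ and are not optimized. We ran no experiments and do not claim that any published ranking is wrong. For randomly ordered items, the lower bound for arbitrary decision rules is only the weaker one in Theorem 4. Policies that eliminate models are not covered by Theorems 1–5.

# A Proofs and Formalization Details

We use Chernoff bounds and two standard inequalities (Lattimore and Szepesvári, 2020).

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. If two instances require opposite answers, a correct rule therefore exists only when the laws of their histories satisfy

$$\mathrm{KL}(P\|P')\ge\ell-\log4. \tag{4}$$

Ville's inequality states that a nonnegative supermartingale started at 1 ever reaches $y$ with probability at most $1/y$. For independent standard Gaussians and fixed weights, it gives

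$$P\Big(\sup_{k\ge n}\Big|\frac1k\sum_{j\le k}\varepsilon_j\Big|\ge y\Big)\le2e^{-ny^2/2},\qquad P\Big(\sup_k\Big|\sum_{j\le k}w_j\varepsilon_j\Big|\ge y\Big)\le2e^{-y^2/(2\sum w_j^2)}. \tag{5}$$

**Lemma 1** (Confounded instances): Fix a queue policy, a positive probability vector $p$, qualities $q$, a budget $B$ and $\gamma>0$. Put $u=Be^{-V/\gamma}$ and

$$g(y)=\gamma\log\frac{\max(y,u)}B\quad(y\le B),\qquad g(y)=0\quad(y>B).$$

Let $P$ be the law of the first $B$ steps under $(q,0,0)$. Let $P'$ be their law under

$$q'_m=q_m-\gamma\log p_m,\qquad d'_x=g(x),\qquad c'_t=-g(t).$$

Both instances are admissible, and

$$\mathrm{KL}(P\|P')\le\frac{\gamma^2}2\Big(J_B+u\sum_m\log^2p_m\Big),\qquad J_B=\mathbb E_P\sum_{t\le B}\log^2\frac{x_t}{p_{m_t}t}.$$

**Proof**: The function $g$ is nondecreasing with values in $[-V,0]$, which gives admissibility. Given the history and $m_t$, the two means at step $t$ differ by

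$$s_t=\gamma\log\frac{\rho_t}{p_{m_t}},\qquad\rho_t=\frac{\max(x_t,u)}{\max(t,u)}.$$

The chain rule gives $\mathrm{KL}=\frac12\mathbb E_P\sum_ts_t^2$. If $x_t\ge u$, then $\rho_t=x_t/t$. Otherwise $x_t/t\le\rho_t\le1$, so

$$s_t^2\le\gamma^2\log^2\frac{x_t}{p_{m_t}t}+\gamma^2\log^2p_{m_t}.$$

The second case occurs fewer than $u$ times for each model. ■

**Lemma 2** (Weighted sampling settles): Run weighted sampling on $(q,0,0)$. Suppose $q_a-q_b\ge h$ whenever $p_a>p_b$, where $0<h\le1$. With probability at least $1-Ae^{-h^2t/A}$, all these pairs are ranked correctly after step $t$ and after every later step. Moreover,

$$J_B\le A(h^{-2}+\log B).$$

**Proof**: Draw the noise in advance as a table $\varepsilon_{x,m}$, which does not change the law of the run. Let

$$U_n=\max_m\sup_{k\ge n}\Big|\frac1k\sum_{x\le k}\varepsilon_{x,m}\Big|.$$

*Estimation error.* If all counts are at least $n$, every estimated quality difference has error at most $4KU_n$. This is immediate for mean scores.

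For the linear estimator, temporarily label the models so that their counts satisfy $n_1\ge\dots\ge n_K$. Define the Helmert contrasts $D_j(z)=z_j-\frac1{j-1}\sum_{i<j}z_i$ for $j\ge2$. They satisfy

$$\min_d\sum_{m\le k}(z_m-d)^2=\sum_{j=2}^k\frac{j-1}jD_j(z)^2.$$

After minimizing over item effects, the least squares objective is therefore

$$\sum_{j=2}^K\frac{j-1}j\sum_{x\le n_j}D_j(r_{x,\cdot}-\hat q)^2. \tag{6}$$

The contrasts $D_j(\hat q)$ can be chosen freely. Hence the error $e=\hat q-q$ satisfies $D_j(e)=n_j^{-1}\sum_{x\le n_j}D_j(\varepsilon_{x,\cdot})$, and $|D_j(e)|\le2U_n$. The claim follows from

$$e_j-e_1=D_j(e)+\sum_{i=2}^{j-1}D_i(e)/i.$$

Equation 6 also shows that, on any instance, the rankings of the linear estimator do not depend on $d$.

*Settling time.* After the warmup, every selection probability is at least $p_K$. For $t\ge2KC$, all counts at step $t$ are thus at least $p_Kt/4$, except with probability $Ke^{-p_Kt/16}$. Applying Equation 5 with $n=\lceil p_Kt/4\rceil$ and $y=h/(4K)$ proves the first assertion. Smaller $t$ are covered by enlarging $A$.

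Let $P_s(m)$ be the conditional probability of selecting $m$ at step $s$. After the warmup, $P_s(m)=p_m$ for all $m$ whenever the stated pairs are ranked correctly. The last step $T$ with $P_s\ne p$ therefore satisfies $\mathbb ET^2\le Ah^{-4}$.

*Bound on $J_B$.* Continue the run forever, and let $\tau$ be the step at which $m$ receives item $x$. It is stochastically at most $KC$ plus a sum of $x$ independent geometric variables with parameter $p_K$. Thus $\mathbb E\tau^2\le Ax^2$. Write

$$p_m\tau-x=\sum_{s\le\tau}\big(p_m-P_s(m)\big)+\sum_{s\le\tau}\big(P_s(m)-\mathbf 1[m_s=m]\big).$$

The first sum is at most $\min(T,\tau)$ in absolute value. The second is a stopped martingale with second moment at most $\mathbb E\sum_{s\le\tau}P_s(m)=x$.

Since $\tau\ge x$, we have $|\log(p_m\tau/x)|\le|p_m\tau-x|/(p_mx)$. Consequently

$$\mathbb E\log^2\frac{p_m\tau}x\le A\Big(\min\Big\{1,\frac1{h^4x^2}\Big\}+\frac1x\Big).$$

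Summing over all $m$ and $x\le B$ gives the bound. ■

The next two lemmas analyze the harmonic test. Steps and items are counted from the end of the warmup, if there is one. For an ordered pair $(a,b)$, let $X(t)$ and $Y(t)$ count the $a$-first items received by $a$ and by $b$ up to step $t$. Then $X-Y=\max(N_a-N_b,0)$.

**Lemma 3** (Bounded lag): Run weighted sampling on any instance. If $A_0$ is large enough, then with probability at least $1-\delta/(3K^2)$,

$$X(t)+n_0\le\kappa'\,(Y(t)+n_0)\qquad\text{for all }t. \tag{7}$$

**Proof**: Put $\xi=\Delta/V\in[\Delta,1]$, $\theta=\xi/(3\kappa)$ and $Z=N_a-\kappa'N_b$. At every step $P_t(a)\le\kappa P_t(b)$, and

$$\kappa(e^\theta-1)+e^{-\kappa'\theta}-1\le\kappa(\theta+\theta^2)-\kappa'\theta+\tfrac12\kappa'^2\theta^2\le\kappa\theta\big(-\xi+(1+2\kappa)\theta\big)\le0.$$

So $e^{\theta Z}$ is a supermartingale.

Equation 7 is immediate whenever $N_a\le N_b$. Number the excursions of $N_a-N_b$ above zero by $i=0,1,\dots$, and let excursion $i$ start at step $s_i$. Then $X(s_i)=Y(s_i)+1$ and $Y(s_i)\ge i$. During the excursion, every evaluation of $a$ or $b$ is on an $a$-first item, so

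$$X(t)-\kappa'Y(t)\le1-(\kappa-1)i+Z(t)-Z(s_i).$$

A violation of Equation 7 thus requires $Z(t)-Z(s_i)>(\kappa-1)(n_0+i)-1$. Apply Ville's inequality from each stopping time $s_i$ and sum over $i$. The failure probability is at most

$$e^{-\theta((\kappa-1)n_0-1)}\Big(1+\frac1{\theta(\kappa-1)}\Big)\le\frac A\Delta\exp\Big(-\frac{A_0\ell}{A\Delta}\Big),$$

where $A$ does not depend on $A_0$. This is at most $\delta/(3K^2)$ for large $A_0$. ■

**Lemma 4** (Harmonic test): Fix a queue policy, an admissible instance and an ordered pair with $|q_a-q_b|\ge\Delta$. For large $A_0$, the following holds outside an event of probability $\delta/(3K^2)$. If Equation 7 holds and $n=Y(B)\ge5n_0\kappa^{V/(2\Delta)}$, the test in Equation 3 is right.

**Proof**: Put $w_j=F(j)-F(j-1)$. Item effects cancel, so $S=F(n)(q_a-q_b)+\beta+\zeta$, where $\beta$ comes from the drift and $\zeta$ from the noise. Telescoping the drift between the two evaluations of each item gives

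$$\beta=\sum_{t<B}(c_t-c_{t+1})\sum_{Y(t)<j\le\min(X(t),n)}w_j.$$

By Equation 7, each inner sum lies in $[0,\log\kappa']$. Hence $0\le\beta\le V\log\kappa'$.

Whether an evaluation is on an $a$-first item is known before its score is drawn. The noise terms of $a$ on these items therefore form an independent standard Gaussian sequence, which we extend with fresh variables if it is finite. The same is true for $b$. Also $\sum_jw_j^2\le\int_0^\infty F'^2=1/n_0$. By Equation 5, $|\zeta|<\Delta$ except with probability $4e^{-n_0\Delta^2/8}\le\delta/(3K^2)$.

Finally,

$$F(n)\ge\log5+\frac V{2\Delta}\log\kappa\ge1+\frac V{2\Delta}\log\kappa'.$$

Thus $F(n)\Delta>|\beta-\frac V2\log\kappa'+\zeta|$, and $S-\frac V2\log\kappa'$ has the sign of $q_a-q_b$. ■

**Proof of Theorem 1**: For the lower bound, apply Lemma 1 with

$$\gamma=\frac{2\Delta}{\log\kappa},\qquad q_m=\frac\gamma2\log p_m. \tag{8}$$

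Then $q'=-q$ and $q_1-q_K=\Delta$, so the two instances require opposite answers. In both, $d$ is nondecreasing with total increase at most $V$. Lemma 2 applies with $h=\Delta/A$.

Put $z=\Delta^2B\kappa^{-V/(2\Delta)}=\Delta^2u$. Then

$$\Delta^2\log B=\Delta^2\log z+2\Delta^2\log(1/\Delta)+\tfrac12\Delta V\log\kappa\le z+1+\log\kappa.$$

Lemmas 1 and 2 now give

$$\mathrm{KL}(P\|P')\le A(1+z). \tag{9}$$

For small enough $\delta_0$, Equation 4 forces $z\ge\ell/A$.

For the upper bound, run $B'=\lceil20n_0\kappa^{V/(2\Delta)}/p_K\rceil$ steps after the warmup. Except with probability $Ke^{-p_KB'/8}\le\delta/3$, every model receives at least $10n_0\kappa^{V/(2\Delta)}$ items. The chosen orientation of each pair then has enough items for Lemma 4. A union bound over all ordered pairs in Lemmas 3 and 4 completes the proof. ■

**Proof of Theorem 2**: For part 1, use Equation 8, and let $E$ be the event that the final ranking is $1,\dots,K$. Lemma 2 gives $P(E)\ge1/2$ when $B\ge A\Delta^{-2}$. Since $z\le1$, Equation 9 and data processing give

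$$A\ge\mathrm{KL}(P\|P')\ge\tfrac12\log\frac1{P'(E)}-\log2.$$

So $P'(E)$ is bounded below by a positive constant. Under $P'$ the true ranking is $K,\dots,1$. The last assertion follows from the invariance noted after Equation 6.

For part 2, take $\gamma=2\Delta/\log(p_1/p_2)$ and

$$q_1-q_2=\Delta,\qquad q_m-q_{m+1}=2\Delta+\gamma\log(p_m/p_{m+1})\quad(m\ge2).$$

The order under $q'$ is $2,1,3,\dots,K$, and all gaps in both instances are at least $\Delta$. Lemma 2 applies with $h=\Delta$. Equation 9 follows as before with $p_1/p_2$ in place of $\kappa$, and Equation 4 gives the claim. ■

**Proof of Theorem 3**: We first show that $J_B=o(B)$. Fix $0<v<1$. Each term of $J_B$ is at most $\log^2(B/(p_{m_t}x_t))$, so the terms with $x_t\le vB$ contribute at most

$$B\sum_m\int_0^v\log^2\frac1{p_my}\,dy.$$

The other terms have $t>vB$ and $v\le x_t/t\le1$. They are bounded and tend to zero in probability, uniformly over these $t$, so their expected sum is $o(B)$. Letting $v\to0$ proves $J_B=o(B)$.

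With $\gamma=2\Delta/\log\rho$ we have $q'_a-q'_b=-\Delta$, and Lemma 1 gives

$$\mathrm{KL}(P\|P')\le\frac{2\Delta^2B}{\log^2\rho}\Big(\rho^{-V/(2\Delta)}\sum_m\log^2p_m+o(1)\Big).$$

The divergence is finite for each $B$, so $B_\pi\to\infty$ as $\delta\to0$. Equation 4 gives the result. ■

**Proof of Theorem 4**: Use the qualities and drifts from Lemma 1 and Equation 8, with random item effects in both instances. Define $\tilde d=d$ in the first instance and $\tilde d=d-g$ in the second. Revealing $\tilde d_1,\dots,\tilde d_B$ along with the history can only increase the divergence.

The two laws of this vector have divergence

$$\sum_{x\le B}\frac{g(x)^2}{2\sigma_d^2}\le\frac{\gamma^2B}{2\sigma_d^2}\int_0^1\log^2y\,dy=\frac{\gamma^2B}{\sigma_d^2}.$$

Given $\tilde d$, the means differ by the same $s_t$ as in Lemma 1. By Equation 6, the law of the schedule in the first instance does not depend on $\tilde d$. The chain rule and Equation 9 therefore bound the total divergence by $A(1+z+\Delta^2B/\sigma_d^2)$. Equation 4 completes the proof. ■

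**Proof of Theorem 5**: *Lower bound.* For an $\eta$-tight policy and $t\ge4K/p_K$,

$$\Big|\log\frac{x_t}{p_{m_t}t}\Big|\le4\Big(\eta+\frac K{p_Kt}\Big).$$

The earlier terms are bounded, so $J_B\le A(1+\eta^2B)$. Lemma 1 with Equation 8 gives

$$\mathrm{KL}(P\|P')\le A+A\Delta^2B\big(\eta^2+\kappa^{-V/(2\Delta)}\big),$$

and Equation 4 gives the claim.

*Clocks.* We describe schedules by increasing bijections $\phi_m$ of $(0,\infty)$. Model $m$ receives item $x$ at virtual time $\phi_m^{-1}(x)$. Evaluations are performed in order of virtual time, with ties broken by model label. After a step at virtual time $v$,

$$\phi_m(v)-1\le N_m\le\phi_m(v). \tag{10}$$

Suppose that $|\log(\phi_m(v)/(p_mv))|\le\eta/4$ for all $m$ and $v$. Then $\phi_m/\sum_i\phi_i$ is within $\eta p_m$ of $p_m$. By Equation 10, $N_m(t)$ is within $K$ of $t\phi_m/\sum_i\phi_i$. The schedule is therefore $\eta$-tight.

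*First upper bound.* Take $\phi_m(v)=p_mv$. For $a<b$, every item is $a$-first and $X\le\kappa(Y+1)$. Equation 7 holds for large $A_0$, so Lemma 4 gives a budget of $A\kappa^{V/(2\Delta)}\ell/\Delta^2$.

*The weaving schedule.* Let $\eta>0$. Fix a pair with $p_a>p_b$ and a third model $k$. Put

$$\alpha=\log(p_a/p_b),\qquad\Lambda=3\alpha,\qquad\nu=2\pi/\Lambda,\qquad\lambda=\min\{1/4,\nu\eta/8\}.$$

The map $y\mapsto y_\lambda=y+\lambda(1-y^2)$ is an increasing bijection of $[-1,1]$. There is thus a unique increasing bijection $\psi$ of $\mathbb R$ that fixes the multiples of $\Lambda/2$ and satisfies

$$\cos(\nu\psi(z))=\cos(\nu z)+\lambda\sin^2(\nu z). \tag{11}$$

It obeys $\psi(z+\Lambda)=\psi(z)+\Lambda$. For $\lambda\le1/4$ we have $1-y_\lambda^2\ge(1-y^2)/2$. Differentiating $\arccos y_\lambda$ in $\lambda$ therefore gives $|\psi(z)-z|\le2\lambda/\nu\le\eta/4$. Differentiating Equation 11 in $z$ shows that $\psi$ is 3-Lipschitz.

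A *stretch* for $(a,b)$ is an interval of virtual times $v=v_0e^z$ with $0\le z\le M\Lambda$, where the integer $M$ is fixed below. On it, set $\phi_k(v)=p_kv_0e^{\psi(z)}$ and $\phi_m(v)=p_mv$ for $m\ne k$. All clocks equal $p_mv$ at both ends.

Use $\phi_m(v)=p_mv$ for $v\le1$. Then concatenate stretches, cycling through all pairs with unequal shares. The resulting schedule is $\eta$-tight.

*Weights that cancel both trends.* Fix one stretch and give item $x$ the coordinate $y=\log(x/v_0)$. Within the stretch, the clocks of the three models have coordinates

$$y_a=z+\log p_a,\qquad y_b=y_a-\alpha,\qquad y_k=\psi(z)+\log p_k.$$

Let $\chi(y)=\max\{0,1-|y-M\Lambda/2|/\Lambda\}$, so that $\sum_{i\in\mathbb Z}\chi(y+i\Lambda)=1$. Define on $\mathbb R$

$$G(y)=\chi(y)\cos\big(\nu(y-\log p_k)\big),$$

$$R(z)=G(z+\log p_a)-G(\psi(z)+\log p_k),\qquad Q(z)=\sum_{i\ge0}R(z-i\alpha).$$

Over three angles spaced by $2\pi/3$, cosines sum to 0 and squared sines sum to $3/2$. Grouping $i$ modulo 3 and using Equation 11 gives

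$$\sum_{i\in\mathbb Z}R(z+i\alpha)=-\tfrac32\lambda.$$

So $Q=0$ to the left of the support of $R$, and $Q=-\frac32\lambda$ to its right. Also $Q(z)-Q(z-\alpha)=R(z)$. Set

$$F_k=G,\qquad F_b(y)=-Q(y-\log p_a),\qquad F_a=-F_b-F_k.$$

Then

$$F_a+F_b+F_k\equiv0,\qquad F_a(y_a)+F_b(y_b)+F_k(y_k)=Q(z)-Q(z-\alpha)-R(z)=0. \tag{12}$$

The three functions are $A$-Lipschitz and vary only within distance $A$ of $M\Lambda/2$, where $A$ does not depend on $M$ or $\lambda$. To the left of this range they vanish. To its right, $(F_a,F_b,F_k)=(-\frac32\lambda,\frac32\lambda,0)$.

Choose $M$, depending only on $p$, so that this range lies inside $(0,M\Lambda+\log p_K)$. Before the stretch all three clocks are to the left of the range, and after it all are to the right. The sum of the $F_m$ at the three clock coordinates therefore vanishes at every virtual time.

*The estimate.* Put $f_m(x)=F_m(\log(x/v_0))$, with $f_m(0)=0$. Each $f_m$ is $(A/v_0)$-Lipschitz and varies only on $[v_0,Av_0]$. The statistic

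$$S'=\sum_{m\in\{a,b,k\}}\sum_{x\ge1}\big(f_m(x)-f_m(x-1)\big)r_{x,m}$$

is thus available by step $Av_0$. Its four components are as follows.

- The qualities contribute $\frac32\lambda(q_b-q_a)$.
- The item effects cancel, by the first identity in Equation 12.
- The total weight on the first $t$ scores is $W(t)=\sum_mf_m(N_m(t))$. It starts and ends at zero, and $|W(t)|\le A/v_0$ by Equations 10 and 12. Summation by parts bounds the drift contribution by $AV/v_0$.
- The noise is Gaussian with variance at most $\sum_m\int f_m'^2\le A/v_0$.

Now $\lambda\ge\eta/A$, and each pair has a stretch starting within a constant factor above any $v\ge1$. Use its first stretch with $v_0\ge A\ell/(\eta\Delta)^2$. Then $2S'/(3\lambda)$ estimates $q_b-q_a$ with error below $\Delta/2$, except with probability $\delta/K^2$.

Two models with equal shares are compared through a model with a different share, with error below $\Delta$. A union bound gives a correct rule at budget $A\ell/(\eta\Delta)^2$. ■

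**Proof of Theorem 6**: Use the first $n=\lceil16\Delta^{-2}\log(2K^2/\delta)\rceil$ items after the warmup on which all models are evaluated. Compare each pair by its mean score difference on these items.

Item effects cancel. The items occupy disjoint time intervals, so the drift contributes at most $V/n\le\Delta/2$. The noise is $\mathcal N(0,2/n)$, because each item is selected before its scores are drawn. All required comparisons are therefore right except with probability $K^2e^{-n\Delta^2/16}\le\delta/2$.

Each item costs at most $K$ steps and is evaluated on all models independently with probability $1/\kappa$. By a Chernoff bound, $A\ell/\Delta^2$ steps supply $n$ such items except with probability $\delta/2$.

For optimality, take two drift-free instances with $q_a-q_b=\pm\Delta$ that differ only in $q_a$. Under any allocation their divergence is at most $2\Delta^2B$, and Equation 4 applies. ■
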